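\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\FLR}{\mathrm{FLR}}

\title{Reliability of Conformal Labeling\\ from a Single Swap Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Labeling decides which machine-generated labels to keep by running a corrected Benjamini--Hochberg procedure on randomized conformal $p$-values. Huang et al.\ showed that its false labeling rate is at most $[1-(1-\pi_0)^{n+1}]\alpha$, where $\alpha$ is the target level, $n$ the calibration size and $\pi_0$ the error probability of the model. Their proof rests on two external theorems about positive dependence and on a binomial calculation. We give a proof that fits on a page and invokes no earlier result. We exchange one test sample with each calibration sample in turn, and bound the total contribution of these exchanges by a deterministic inequality. Tied scores, randomization and the correction factor need no separate treatment. The factor $1-(1-\pi_0)^{n+1}$ arises as the probability that $n+1$ samples contain an error. A few more lines give the exact worst-case false labeling rate for exchangeable data.
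\end{abstract}

\section{Introduction}

Labels produced by a model are cheap, but some are wrong, and a user needs to know how many errors remain among those kept. Conformal Labeling \citep{huang2025} answers this with a bound on the false labeling rate (FLR), the expected share of wrong labels in the selected set. Its main theorem states that
\[
\FLR\le\bigl[1-(1-\pi_0)^{n+1}\bigr]\alpha
\]
for i.i.d.\ data, at every sample size and for every uncertainty score.

The existing proof passes through the theory of positive regression dependence on a subset (PRDS). It conditions on the numbers of errors, imports the PRDS property of conformal $p$-values \citep{bates2023}, applies the theorem of \citet{by2001}, and removes the conditioning with a binomial sum. Direct arguments exist for neighboring statements. The shortest we know is that of \citet{gao2026}, which treats unrandomized $p$-values, distinct scores and a fixed set of null hypotheses. The theorem above has none of these three restrictions.

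In this note, we derive the full theorem from one deterministic \textbf{swap inequality}. Pool one test sample with the whole calibration set. Let each mislabeled member of the pool take the test position, with each possible value of the randomization variable. The numerator of the resulting $p$-value is exactly the total length of the choices that come no later in the natural order. Consider the last choice at which the wrong label is accepted, and suppose that $k$ labels are selected there. The choices up to that one have length at most a fixed constant times $k$, and each carries weight at most $1/k$. So $k$ cancels, and the theorem follows. The use of a last accepted point comes from \citet{br2008} and \citet{gao2026}. What we add is a formulation in which that one step proves the whole statement.

The note makes two contributions.
\begin{itemize}
\item We prove the finite-sample theorem of \citet{huang2025} with the same algorithm, hypotheses and constant (Theorem~\ref{thm:main}). The proof uses no conditional distribution, no dependence theory and no binomial identity.
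\item From the same inequality we obtain the exact worst-case FLR at every sample size, assuming only exchangeability (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Conformal Labeling.}
Among the samples $(X_i,Y_i)$, those indexed by $1,\dots,n$ form the calibration set and those indexed by $n+1,\dots,n+m$ form the test set. A fixed model assigns to $X_i$ a label $\hat Y_i$ and a real uncertainty score $S_i=\mathcal S(X_i)$. Scores may be tied. Let $Z_i=1$ if $\hat Y_i$ is incorrect and $Z_i=0$ otherwise, and put $n_0=\sum_{i\le n}Z_i$. Let $U_1,\dots,U_m$ be i.i.d.\ uniform on $[0,1]$ and independent of the data. The $p$-value of test label $j$ is $\hat p_j=r_j/(n_0+1)$, with numerator
\begin{equation}\label{eq:r}
r_j=\sum_{i=1}^n Z_i\one\{S_i<S_{n+j}\}
+U_j\Bigl(1+\sum_{i=1}^n Z_i\one\{S_i=S_{n+j}\}\Bigr).
\end{equation}
Given $\alpha\in(0,1)$, the algorithm sorts the $p$-values increasingly and returns
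\begin{equation}\label{eq:alg}
\cR=\{j:\hat p_j\le\hat p_{(j^*)}\},\qquad
j^*=\max\Bigl\{k\le m:\hat p_{(k)}\le\frac{\alpha k(n+1)}{m(n_0+1)}\Bigr\}.
\end{equation}
If no $k$ qualifies, then $j^*=0$ and $\cR=\varnothing$. This is the Benjamini--Hochberg (BH) procedure \citep{bh1995} with its level multiplied by the correction factor $(n+1)/(n_0+1)$. The quantity to be bounded is
\begin{equation}\label{eq:flr}
\FLR=\sum_{j=1}^m\mathbb E\left[\frac{Z_{n+j}\one\{j\in\cR\}}{|\cR|\vee1}\right].
\end{equation}

\paragraph{The cost of existing proofs.}
The established route to the bound has five steps.
\begin{enumerate}
\item Condition on the error counts, and check that the scores of the mislabeled samples remain exchangeable.
\item Use the validity of the randomized $p$-values under the null.
\item Show that these $p$-values are PRDS \citep{bates2023,deng2026}.
\item Apply the theorem that BH is valid under PRDS \citep{by2001}.
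\item Average over the error counts, using their independence and the value of $\mathbb E[1/(n_0+1)]$.
\end{enumerate}
\citet{huang2025} carry out steps 1 and 5 and take the others from the literature. Replacing steps 2--4 by a direct argument, as \citet{choi2026} does for unrandomized $p$-values, still leaves steps 1 and 5.

\section{Method}

\subsection{Swapping within the pool}\label{sec:swap}

\paragraph{Canceling the correction factor.}
The denominator $n_0+1$ occurs on both sides of the comparison in \eqref{eq:alg}. Hence
\[
j^*=\max\{k\le m:r_{(k)}\le ck\},\qquad c:=\frac{\alpha(n+1)}{m},
\]
and $c$ is not random. Following \citet{br2008}, call a set $A\subseteq\{1,\dots,m\}$ \emph{self-consistent} if $r_j\le c|A|$ for every $j\in A$. All we need about the algorithm is that it returns the largest such set (Lemma~\ref{lem:bh}).

\paragraph{Rerunning the algorithm.}
The \emph{pool} consists of samples $1,\dots,n+1$, that is, the calibration set and the first test sample. Let $\cE=\{i\le n+1:Z_i=1\}$ be its set of errors. For $i\le n+1$ and $u\in[0,1]$, the \emph{run} $(i,u)$ executes the algorithm with samples $i$ and $n+1$ exchanged and with $U_1$ replaced by $u$. We write $r_j(i,u)$ and $\cR(i,u)$ for its numerators and its output. The symbols $S_i$, $Z_i$ and $\cE$ always refer to the indexing before the exchange. Define
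\begin{equation}\label{eq:W}
W=\sum_{i\in\cE}\int_0^1\frac{\one\{1\in\cR(i,u)\}}{|\cR(i,u)|\vee1}\,du .
\end{equation}
The swap inequality (Lemma~\ref{lem:swap}) says that $W\le c$ for every realization of the data.

\subsection{Theoretical Analysis}

Symmetry gives $\FLR=\frac{m}{n+1}\mathbb E[W]$, and $W$ vanishes when the pool has no error. The swap inequality therefore yields the main theorem. Appendix~\ref{app:main} contains the complete argument.

\begin{theorem}[Finite-sample FLR control; Theorem 3.1 of \citealp{huang2025}]\label{thm:main}
Let the $n+m$ samples be i.i.d., and let $\pi_0=\mathbb P(Z_1=1)$. For every $\alpha\in(0,1)$, the set \eqref{eq:alg} satisfies
\[
\FLR\le\bigl[1-(1-\pi_0)^{n+1}\bigr]\alpha\le\alpha .
\]
\end{theorem}

\begin{remark}
Table~\ref{tab:steps} shows what becomes of the five steps of Section~\ref{sec:prelim}. The first and last disappear because correctly labeled samples are swapped too. The middle three reduce to statements about fixed numbers. In particular, we never determine the distribution of a $p$-value.
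\end{remark}

\begin{table}[h]
\centering
\caption{\textbf{The established proof and the present one.}}
\label{tab:steps}
\begin{tabular}{ll}
\toprule
Established step & Counterpart here\\
\midrule
1. Exchangeability given the error counts & None\\
2. Validity of randomized $p$-values & Reading \eqref{eq:own} as a length\\
3. PRDS theorem for conformal $p$-values & One monotone term in \eqref{eq:others}\\
4. Benjamini--Yekutieli theorem & Choosing the last accepting run\\
5. Binomial inverse moment & None: $W=0$ when $\cE=\varnothing$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Least favorable uncertainty score}

Independence of the samples is needed only to evaluate $\mathbb P(\cE\ne\varnothing)$. Moreover, $W$ can be computed exactly when the pool has few errors or the score is constant. These observations give a sharp form of the theorem, proved in Appendix~\ref{app:sharp}.

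\begin{theorem}[Exact worst-case FLR]\label{thm:sharp}
Suppose that the pairs $(S_i,Z_i)$, $1\le i\le n+m$, are exchangeable, and let $K=Z_1+\dots+Z_{n+1}$. Then
\[
\FLR\le\mathbb E\Bigl[\min\Bigl\{\alpha,\frac{K}{n+1}\Bigr\}\Bigr],
\]
with equality when the score is constant.
\end{theorem}

\begin{remark}
For i.i.d.\ data with $0<\pi_0<1$, it follows that the first inequality of Theorem~\ref{thm:main} can be an equality precisely when $\alpha(n+1)\le1$. Theorem~\ref{thm:sharp} also applies when a fixed dataset is split uniformly at random into calibration and test sets, as in the experiments of \citet{huang2025}. In that case $K$ is hypergeometric.
\end{remark}

\section{Related work}

\paragraph{Conformal selection.}
Randomized conformal $p$-values are classical, and the count in \eqref{eq:own} is the one behind their exact validity \citep{vovk2005}. \citet{bates2023} proved that conformal $p$-values are PRDS. \citet{deng2026} establish this for randomized $p$-values with exchangeable, possibly tied scores. \citet{jin2023} treat random hypotheses. With a clipped score their $p$-values are $r_j/(n+1)$, so their PRDS argument already gives $\FLR\le\alpha$. The cancellation of $n_0+1$ appears in their work, as does the pooling of one test sample with the full calibration set. For unrandomized $p$-values and independent data, \citet[Proposition~1]{choi2026} obtains bounds that allow prevalence shift. Without shift they coincide with the upper bounds in both of our theorems. That derivation conditions on the labels and uses the binomial inverse moment.

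\paragraph{Direct proofs for BH.}
Self-consistency is taken from \citet{br2008}. Their Lemma~3.2 also bounds $\mathbb E[\one\{U\le cg(U)\}/g(U)]$, for superuniform $U$ and nonincreasing $g$, by passing to the largest accepted value. For unrandomized conformal $p$-values there are martingale proofs \citep{mary2022} and leave-one-out proofs for distinct scores \citep{marandon2024,jin2023}. The closest argument to ours is the proof of Theorem~4 in \citet{gao2026}. It conditions on the pooled order statistics, notes that the test rank is uniform and that the number of rejections is nonincreasing in that rank, and evaluates at the largest rejected rank. Lemma~\ref{lem:swap} uses the same monotonicity and the same extremal step. It works with lengths in place of ranks, which covers ties and randomization at once. It is also averaged over the entire pool, which covers random hypotheses and produces the factor $1-(1-\pi_0)^{n+1}$.

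\section{Conclusion}

The finite-sample guarantee of Conformal Labeling is the average of a deterministic inequality. A pool with an error contributes at most $\alpha$, and a pool without one contributes nothing. This explains the constant in the theorem and leads to the exact worst case.

\paragraph{Limitations.}
We treat only the finite-sample theorem of \citet{huang2025}, and not their asymptotic results on power. The swap requires exchangeability, so the argument says nothing about distribution shift. As in the original theorem, the bound is on an expectation and not on the error proportion of a single run.

\begin{thebibliography}{99}

\bibitem[Bates et~al.(2023)]{bates2023}
S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano and M.~Sesia.
Testing for outliers with conformal p-values.
\emph{Annals of Statistics}, 51:149--178, 2023.

\bibitem[Benjamini and Hochberg(1995)]{bh1995}
Y.~Benjamini and Y.~Hochberg.
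Controlling the false discovery rate: a practical and powerful approach to multiple testing.
\emph{Journal of the Royal Statistical Society B}, 57:289--300, 1995.

\bibitem[Benjamini and Yekutieli(2001)]{by2001}
Y.~Benjamini and D.~Yekutieli.
The control of the false discovery rate in multiple testing under dependency.
\emph{Annals of Statistics}, 29:1165--1188, 2001.

\bibitem[Blanchard and Roquain(2008)]{br2008}
G.~Blanchard and E.~Roquain.
Two simple sufficient conditions for FDR control.
\emph{Electronic Journal of Statistics}, 2:963--992, 2008.

\bibitem[Choi(2026)]{choi2026}
S.~Choi.
Conformal selection under prevalence shift: FDR bounds and finite calibration.
arXiv:2606.22336, 2026.

\bibitem[Deng and Fu(2026)]{deng2026}
M.~Deng and Y.~Fu.
Smoothed conformal testing with small calibration sets.
arXiv:2611.27315, 2026.

\bibitem[Gao(2026)]{gao2026}
Z.~Gao.
Discovery-targeted false discovery rate control.
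arXiv:2611.30031, 2026.

\bibitem[Huang et~al.(2025)]{huang2025}
H.~Huang, W.~Liao, H.~Xi, H.~Zeng, M.~Zhao and H.~Wei.
Provable selective auto-labeling with reliability guarantees.
arXiv:2510.14581, 2025.

\bibitem[Jin and Cand\`es(2023)]{jin2023}
Y.~Jin and E.~J. Cand\`es.
Selection by prediction with conformal p-values.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2210.01408.

\bibitem[Marandon et~al.(2024)]{marandon2024}
A.~Marandon, L.~Lei, D.~Mary and E.~Roquain.
Adaptive novelty detection with false discovery rate guarantee.
\emph{Annals of Statistics}, 52, 2024. arXiv:2208.06685.

\bibitem[Mary and Roquain(2022)]{mary2022}
D.~Mary and E.~Roquain.
Semi-supervised multiple testing.
\emph{Electronic Journal of Statistics}, 16:4926--4981, 2022.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman and G.~Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

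\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:bh}
The output $\cR$ is self-consistent and contains every self-consistent set.
\end{lemma}

\begin{proof}
If $j\in\cR$, then $r_j\le r_{(j^*)}\le cj^*\le c|\cR|$. If $A\ne\varnothing$ is self-consistent, so is $A\cup\cR$. Its size $k$ then satisfies $r_{(k)}\le ck$. Hence $k\le j^*\le|\cR|$, which forces $A\subseteq\cR$.
\end{proof}

\begin{lemma}[Swap inequality]\label{lem:swap}
For all values of the data and of $U_2,\dots,U_m$, we have $W\le c$.
\end{lemma}

\begin{proof}
Consider the runs in $\cE\times[0,1]$, a disjoint union of unit intervals. Write $(h,v)\preceq(i,u)$ if $S_h<S_i$, or if $S_h=S_i$ and $v\le u$. In run $(i,u)$ the mislabeled calibration samples are those of $\cE\setminus\{i\}$, so \eqref{eq:r} reads
\begin{align}
r_1(i,u)&=\#\{h\in\cE:S_h<S_i\}+u\,\#\{h\in\cE:S_h=S_i\},\label{eq:own}\\
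r_j(i,u)&=U_j+\sum_{h\in\cE}\varphi_j(S_h)-\varphi_j(S_i)\qquad(j\ge2),\label{eq:others}
\end{align}
where $\varphi_j(s)=\one\{s<S_{n+j}\}+U_j\one\{s=S_{n+j}\}$. By \eqref{eq:own}, $r_1(i,u)$ is the total length of the runs $\preceq(i,u)$. Since also each $\varphi_j$ is nonincreasing, all $m$ numerators are nondecreasing along $\preceq$.

Call a run \emph{accepting} if $1\in\cR(i,u)$. If there is none, then $W=0$. Otherwise let $(i^*,u^*)$ be a last accepting run under $\preceq$. One exists because, for each $i$, the accepting values of $u$ form a closed set: by Lemma~\ref{lem:bh}, they are those at which one of the finitely many sets containing $1$ is self-consistent.

Put $A=\cR(i^*,u^*)$. In any run $(i,u)\preceq(i^*,u^*)$ the numerators are no larger, so $A$ is still self-consistent, and $|\cR(i,u)|\ge|A|$ by Lemma~\ref{lem:bh}. These runs include all accepting ones and have total length $r_1(i^*,u^*)$. Therefore
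\[
W\le\frac{r_1(i^*,u^*)}{|A|}\le c,
\]
where the last step holds because $1\in A$ and $A$ is self-consistent in run $(i^*,u^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $m$ terms of \eqref{eq:flr} are equal by symmetry. Exchanging samples $i$ and $n+1$ preserves the joint law, and $U_1$ is uniform and independent of everything else. Thus, for each $i\le n+1$,
\[
\FLR=m\,\mathbb E\left[Z_i\int_0^1\frac{\one\{1\in\cR(i,u)\}}{|\cR(i,u)|\vee1}\,du\right].
\]
Averaging over $i$ gives
\begin{equation}\label{eq:avg}
\FLR=\frac{m}{n+1}\,\mathbb E[W].
\end{equation}
Now $W\le c$ by Lemma~\ref{lem:swap}, and $W=0$ when $\cE$ is empty. Since $mc/(n+1)=\alpha$,
\[
\FLR\le\alpha\,\mathbb P(\cE\ne\varnothing)=\bigl[1-(1-\pi_0)^{n+1}\bigr]\alpha .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Identity \eqref{eq:avg} used only exchangeability of the data, and $K=|\cE|$. It therefore suffices to show that $W\le\min\{c,K/m\}$, with equality for a constant score.

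Suppose that $K\le cm$. In a run $(i,u)$ with $i\in\cE$ there are $K-1$ calibration errors, so every numerator is at most $K\le cm$. The set $\{1,\dots,m\}$ is then self-consistent, all labels are selected, and $W=K/m$ whatever the scores.

Suppose that $K>cm$. The upper bound is Lemma~\ref{lem:swap}. If the score is constant, then for $i\in\cE$ we have $r_1(i,u)=Ku$ and $r_j(i,u)=KU_j$ for $j\ge2$. The set $A=\cR(i,0)$ does not depend on $i\in\cE$, and it contains $1$ because $\{1\}$ is self-consistent when $u=0$. Let $0\le u\le c|A|/K$, and note that $c|A|/K<1$. Then $A$ is self-consistent in run $(i,u)$, and $\cR(i,u)$ is self-consistent in run $(i,0)$. Lemma~\ref{lem:bh} gives $\cR(i,u)=A$. Consequently
\[
W\ge K\cdot\frac{c|A|}{K}\cdot\frac1{|A|}=c .\qedhere
\]
\end{proof}

\end{document}
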